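# The effective number of features for principal component analysis under unknown local correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized spiked population model describes how principal component analysis (PCA) behaves when features are locally correlated. It does not say how accurately the population scores can be estimated when the correlation is unknown. We determine this accuracy for Gaussian data with drift loadings, when the number of features $p$ is much larger than the sample size $n$. The local covariance matrices may range over completely arbitrary classes. The minimax threshold and accuracy are those of $p_*$ independent features, where $p-p_*$ is the total minimax risk of estimating the local Mahalanobis inner products of two observations. We compute $p_*$ exactly, at every sample size, for every directed graphical model. For Markov dependence of order $\beta n$, the usable fraction of the features is $(1-\beta)_+^2$, and an explicit spectral method attains it. When only the local population eigenvalues are known, $p_*$ is asymptotically the sum of the inverse squared shrinkage factors of the local principal components.

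## 1. Introduction

PCA is the standard tool for recovering population structure from data with many more features than individuals. For independent genetic markers, Patterson, Price and Reich (2006) found that it begins to reveal structure when the divergence between subpopulations is of order $(np)^{-1/2}$. Real markers are locally correlated. Common remedies are pruning, reweighting (Zou et al., 2010), regression on preceding markers (Patterson et al., 2006), and haplotype models (Lawson et al., 2012).

Dey and Lee (2016) studied local correlation through the generalized spiked population model of Bai and Yao (2012). They estimated the spikes, the accuracy of the sample PC scores, and the shrinkage of predicted scores. They recommended keeping all the features, on the grounds that this uses most of the information, and left the regime $p/n\to\infty$ open. Seo (2026) has since analyzed PCA under the generalized model in that regime. These results concern one procedure. They do not determine how much information the data contain, or how much is lost because the correlation is unknown.

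Optimality results are available when the noise law is known. For white noise, the optimal error was found by Lelarge and Miolane (2019) and Miolane (2017). For independent non-Gaussian entries, the Fisher information determines the threshold, and one applies the score function before PCA (Lesieur, Krzakala and Zdeborová, 2015; Perry et al., 2018). Leeb and Romanov (2021) studied whitening by a known or consistently estimable covariance. Dudeja, Liu and Ma (2024) treated rotationally invariant noise within a class of iterative algorithms. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) obtained sharp thresholds for a fixed number of views with known noise covariance. None of these covers unknown dependence whose range is comparable to $n$, where consistent whitening is impossible.

In this paper we find the exact minimax accuracy under an arbitrary model of local correlation. We impose no stationarity, sparsity or bound on the condition number. The answer depends on the model through a single effective number of features, defined by a scalar estimation problem without spikes. The method extends the score-function idea to dependent noise with a high-dimensional nuisance parameter. The lower bound shows that the posterior of the scores can concentrate only near one eigenvector of an observable matrix.

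Section 2 gives the model. Section 3 analyzes PCA of a general kinship matrix, and Section 4 states the minimax theorem. Section 5 calculates the effective number of features and compares existing methods with the optimum. Section 6 is a discussion, and the proofs are in Appendix A.

## 2. Generalized spiked population model with local correlation

The rows of the $n\times p$ data matrix $X$ are
$$
x_i=\sum_{a=1}^m\xi_{ia}\mu_a+\varepsilon_i,\qquad
\xi_{ia}\sim N(0,1),\quad \mu_a\sim N_p(0,f_aV),\quad \varepsilon_i\sim N_p(0,V),
\tag{2.1}
$$
with all these variables independent. Given the loadings, the rows are i.i.d. with generalized spiked covariance $V+\sum_a\mu_a\mu_a^T$. The law of $\mu_a$ is the Gaussian model of genetic drift: the mean of $1/f_a$ founders has covariance $f_aV$. Thus $f_a$ plays the role of $F_{ST}$.

The features are divided into regions of sizes $p_1,\dots,p_K$, and $X=(X_1,\dots,X_K)$. We assume:

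- **(A)** $n\to\infty$ and $\ell:=\max(n,p_1,\dots,p_K)=o(p)$.
- **(B)** $V=\operatorname{diag}(V_1,\dots,V_K)$ with $V_k\in\mathcal V_k$. Each $\mathcal V_k$ is an arbitrary nonempty set of positive definite matrices, which may depend on $n$.
- **(C)** $m$ is fixed and $f_a\sqrt{np}\to\tau_a$, where $\tau_1>\dots>\tau_m>0$.

Section 5.2 treats a class with no independent regions. We estimate $\xi_a=(\xi_{1a},\dots,\xi_{na})^T$ by a unit vector $\hat u=\hat u(X)$, and measure its accuracy by
$$
\mathcal A_a(\hat u)=(\hat u^T\xi_a)^2/|\xi_a|^2 .
$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and product, and $\overline{\operatorname{tr}}$ for the trace divided by the dimension. Put $B^\circ=B-(\overline{\operatorname{tr}}B)I$ and $c_n=(n-1)(n+2)$. The symbol $E_0$ denotes expectation when all $f_a=0$.

## 3. Principal components of a kinship matrix

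A *kernel* is a measurable map $W$ from data matrices with $n$ rows to symmetric $n\times n$ matrices of trace zero, such that $W(OX)=OW(X)O^T$ for every orthogonal $O$. Ordinary PCA uses $(X_kX_k^T)^\circ$. If $V_k$ were known, we could use
$$
A_k=(X_kV_k^{-1}X_k^T)^\circ,\qquad \omega_k=(A_k)_{12}.
$$
Here $\omega_k$ is the Mahalanobis inner product of the first two individuals in region $k$.

Given kernels $W_k=W_k(X_k)$, form the kinship matrix
$$
Y=\frac1{\sqrt{np}}\sum_{k=1}^KW_k .
\tag{3.1}
$$
Let $d_1\ge d_2\ge\cdots$ be its eigenvalues and $\hat u_1,\hat u_2,\dots$ its eigenvectors.

**Theorem 1.** *Suppose (A)–(C) hold, $\max_k\sup\|W_k\|=o(\sqrt{np})$, and*
$$
\frac1p\sum_kE_0[(W_k)_{12}\,\omega_k]\to\alpha>0,\qquad
\frac1p\sum_kE_0[(W_k)_{12}^2]\to\sigma^2<\infty .
$$
*Put $\vartheta_a=\alpha\tau_a$. Then, in probability, for $a\le m$,*
$$
d_a\to\begin{cases}\vartheta_a+\sigma^2/\vartheta_a,&\vartheta_a>\sigma,\\ 2\sigma,&\vartheta_a\le\sigma,\end{cases}
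\qquad
\mathcal A_a(\hat u_a)\to\Big(1-\frac{\sigma^2}{\vartheta_a^2}\Big)_+ .
$$

We call $\alpha^2/\sigma^2$ the *efficiency* of the kernels. It is the limiting squared null correlation between $Y_{12}$ and $x_1^TV^{-1}x_2$.

The proof also gives $\hat\sigma^2:=\overline{\operatorname{tr}}\,Y^2\to\sigma^2$. Above the threshold, $\vartheta_a$ and the accuracy therefore have the consistent estimators
$$
\hat\vartheta_a=\tfrac12\Big(d_a+\sqrt{d_a^2-4\hat\sigma^2}\Big),\qquad 1-\hat\sigma^2/\hat\vartheta_a^2 .
$$
The theorem uses only $\xi_a^T\xi_b/n\to\delta_{ab}$ from the distribution of the scores. It thus also applies to scores that encode discrete subpopulations.

## 4. Optimal estimation of the population scores

Let $\mathcal V$ be a class of $r\times r$ positive definite matrices, and let $x_1,\dots,x_n$ be i.i.d. $N_r(0,V)$. Define
$$
N_n(\mathcal V)=r-\inf_T\sup_{V\in\mathcal V}E_0\big[T(x_1,\dots,x_n)-x_1^TV^{-1}x_2\big]^2 .
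\tag{4.1}
$$
The estimator $T=0$ has risk $r$, so $0\le N_n(\mathcal V)\le r$. The *effective number of features* is
$$
p_*=\sum_{k=1}^KN_n(\mathcal V_k).
$$
The following is our main result.

**Theorem 2.** *Suppose (A)–(C) hold and $p_*/p\to\kappa\in[0,1]$. Then, for every $a\le m$,*
$$
\lim_{n\to\infty}\ \sup_{\hat u}\ \inf_{V_1\in\mathcal V_1,\dots,V_K\in\mathcal V_K}E\,\mathcal A_a(\hat u)
=\Big(1-\frac1{\kappa\tau_a^2}\Big)_+ ,
\tag{4.2}
$$
*where the supremum is over all estimators, and the right side is zero if $\kappa=0$. The limit is attained simultaneously for all $a$ by the eigenvectors of a matrix (3.1). Its kernels depend on the classes, but not on $m$ or the $f_a$.*

A component can therefore be recovered uniformly over the classes exactly when
$$
\lim f_a^2\,n\,p_*>1 .
$$
If $V$ is known, then $p_*=p$, however strong the correlation is. All of the loss comes from not knowing $V$, and the loss is the minimax risk in (4.1).

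## 5. Calculation of the effective number of features

### 5.1. Graphical models

Give each feature $j$ a set of $b_j$ parents, $\mathrm{pa}(j)\subset\{1,\dots,j-1\}$. Let $\mathcal V$ contain all covariance matrices generated by
$$
\varepsilon^{(j)}=\sum_{i\in\mathrm{pa}(j)}\phi_{ji}\,\varepsilon^{(i)}+\varsigma_jz_j ,
$$
with independent standard normal $z_j$, arbitrary real $\phi_{ji}$, and arbitrary $\varsigma_j>0$. Banded precision matrices, decomposable graphical models and unrestricted covariance matrices are special cases.

Let $X^{(j)}$ be column $j$ of the data. Let $Q_j$ project onto the orthogonal complement of its parent columns; almost surely its rank is $\nu_j=(n-b_j)_+$. Define
$$
\hat z_j=\frac{Q_jX^{(j)}}{|Q_jX^{(j)}|},\qquad
W=\sum_{j:\nu_j>0}\big(\nu_j\hat z_j\hat z_j^T-Q_j\big).
\tag{5.1}
$$

**Theorem 3.** *For every $n\ge2$ and every choice of parents,*
$$
N_n(\mathcal V)=\sum_j\frac{\nu_j(\nu_j-1)}{(n-1)(n+2)} .
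$$
*The estimator $W_{12}$ from (5.1) has constant risk and is minimax in (4.1).*

A feature with $b_j$ parents is thus worth about $(1-b_j/n)_+^2$ independent features. The kernel (5.1), truncated as in Lemma 3 below, attains (4.2). It differs from PCA of normalized regression residuals by the weights $\nu_j$ and the subtraction of $Q_j$. It has $\alpha=\sigma^2=\kappa$ for every $V$ in the class, so $\hat\vartheta_a/\kappa$ consistently estimates $\tau_a$ above the threshold.

### 5.2. Markov dependence without independent regions

Let $\mathcal M(b,D)$ contain the $p\times p$ covariance matrices with two properties:

- $(V^{-1})_{ij}=0$ whenever $|i-j|>b$.
- For each $j$, the largest canonical correlation between features $1,\dots,j$ and features $j+D+1,\dots,p$ is at most $1/2$.

**Theorem 4.** *Suppose (2.1) and (C) hold, $n\to\infty$, $b/n\to\beta\in[0,\infty)$, $n=o(D)$ and $D\log p=o(p)$. Then the minimax accuracy over $\mathcal M(b,D)$ converges to the right side of (4.2), with*
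$$
\kappa=(1-\beta)_+^2 .
$$

Unknown dependence of order $o(n)$ costs nothing. Dependence of order $\beta n$, with $\beta<1$, multiplies the critical divergence by exactly $1/(1-\beta)$.

### 5.3. Known eigenvalues and the shrinkage factor

Now let $\mathcal V$ consist of all rotations of one $r\times r$ matrix. Suppose its eigenvalues stay in a fixed compact subset of $(0,\infty)$, their empirical distribution converges to $H$, and $r/n\to\gamma\in(0,\infty)$.

**Result 1** (Marčenko and Pastur, 1967; Silverstein and Choi, 1995). *The spectral distribution of the $n\times n$ matrix $XX^T/n$ converges to a law $F$. Its Stieltjes transform $v(z)=\int(x-z)^{-1}dF(x)$ satisfies*
$$
z=-\frac1v+\gamma\int\frac{\lambda\,dH(\lambda)}{1+\lambda v}.
\tag{5.2}
$$
*The function $v$ extends continuously from the upper half plane to $(0,\infty)$. There $F$ has density $\operatorname{Im}v/\pi$, and $F(\{0\})=(1-\gamma)_+$.*

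Put
$$
\mathcal B=\{x>0:\operatorname{Im}v(x)>0\},\qquad \rho(x)=\frac1{x|v(x)|}.
$$
If $d$ is the limiting sample eigenvalue of a distant spike $\lambda$, then $v(d)=-1/\lambda$. Hence $\rho(d)=\lambda/d$, the shrinkage factor in Theorem 4 of Dey and Lee (2016). In the bulk, $\rho^2$ is the locally averaged ratio of predicted to in-sample score variance (Ledoit and Péché, 2011).

**Theorem 5.** *For this class,*
$$
\frac{N_n(\mathcal V)}n\to\int_{\mathcal B}\rho(x)^{-2}\,dF(x).
$$

In the limit, each local principal component contributes $\rho^{-2}$ effective features. The quantity introduced to correct prediction bias also measures the information in a region.

### 5.4. Comparison with existing methods

When $\|V\|$ is bounded and $\operatorname{tr}V/p$ is bounded below, Theorem 1 applies to ordinary PCA after a truncation that is inactive with probability tending to one. The efficiency is the limit of
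$$
\frac{(\operatorname{tr}V)^2}{p\operatorname{tr}V^2}.
$$
For long autoregressive regions with correlation $\varrho$, this equals $(1-\varrho^2)/(1+\varrho^2)$. At the value $\varrho=0.8$ used by Dey and Lee, it is about $0.22$, whereas (5.1) has efficiency $1$. Under drift loadings with $\tau_a=2$, the limiting accuracy is then $0$ for PCA and $3/4$ for (5.1).

Next consider unrestricted regions of size $r\sim\beta n$. Whitening each region by its sample covariance gives the kernel $nP^\circ$, where $P$ projects onto its column space. Its efficiency is $(1-\beta)_+$. Theorem 3 with $b_j=j-1$ gives the strictly larger value
$$
\kappa=\begin{cases}1-\beta+\beta^2/3,&0<\beta\le1,\\ 1/(3\beta),&\beta\ge1.\end{cases}
$$
At $r=n$, whitening discards all the information, although one third of it can be kept with no assumption on the local covariance. For $r\le n$, (5.1) becomes $\sum_j(n+r+1-2j)\hat z_j\hat z_j^T-rI$. The same coefficients occur in the triangular covariance estimator of James and Stein (1961).

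## 6. Conclusions and discussion

Under unknown local correlation, the best possible estimation of population scores reduces to a scalar problem: estimating the Mahalanobis inner product of two individuals. A minimax solution of that problem gives an optimal kinship matrix, and its risk is the number of features lost. For graphical models, the solution requires only least squares.

The results assume Gaussian noise, loadings with covariance proportional to $V$, and $p/n\to\infty$. They concern estimation and do not give the optimal power of tests below the threshold. For a general class, the optimal kernel need not be efficiently computable. An analogue for discrete haplotypes remains open.

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line. We begin with two observations.

First, the only conjugation-invariant bilinear forms on traceless symmetric matrices are multiples of the Frobenius product. For square-integrable kernels $W,W'$ and symmetric $B,B'$, this gives
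$$
E_0[\langle W,B\rangle\langle W',B'\rangle]=2E_0[W_{12}W'_{12}]\langle B^\circ,B'^\circ\rangle,
\qquad
E_0\langle W,W'\rangle=c_nE_0[W_{12}W'_{12}].
\tag{A.1}
$$

Second, given the scores, we can write
$$
X=(I+\Delta)^{1/2}X^0,\qquad
\Delta=\sum_af_a\xi_a\xi_a^T=\sum_a\theta_au_au_a^T ,
$$
where $X^0$ has the null law and $U=(u_1,\dots,u_m)$ has orthonormal columns. By (C), $\theta_a\sqrt{p/n}\to\tau_a$ and $(u_a^T\xi_a)^2/|\xi_a|^2\to1$ in probability. Given the $\theta_a$, we may take $U$ to be Haar distributed.

It therefore suffices to treat deterministic sequences with $\theta_a\sqrt{p/n}\to\tau_a$, and to measure accuracy by $(\hat u^Tu_a)^2$. Put $n'=n-m$ and $P_\perp=I-UU^T$.

### Proof of Theorem 1

For later use, we allow the $V_k$ to be independent random matrices, with $E_0$ including their distribution. Fix $U$. The matrices $M_k=W_k/\sqrt{np}$ are independent, and $\|M_k\|\le\delta=\delta_n\to0$. We use two lemmas, proved below.

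**Lemma 1.** *Under the assumptions of the theorem,*
$$
\Big\|EY-\sum_a\vartheta_au_au_a^T\Big\|\to0,\qquad
\Big\|\sum_kEM_k^2-\sigma^2I\Big\|\to0,\qquad
\sum_kE\|U^TM_kU\|_F^2\to0 .
$$

**Lemma 2.** *Let $B_k$ be independent, orthogonally invariant, traceless symmetric matrices of dimension $n'\to\infty$. Suppose $\max_k\|B_k\|\to0$ and $\sum_k\overline{\operatorname{tr}}B_k^2\to\sigma^2>0$ in probability. Then the spectral distribution of $B=\sum_kB_k$ converges to the semicircle law on $[-2\sigma,2\sigma]$, and $\|B\|\to2\sigma$, in probability.*

By Lemma 1 and independence,
$$
E\|U^TYU-\operatorname{diag}(\vartheta_a)\|_F^2\to0 .
\tag{A.2}
$$
Work in coordinates on the range of $P_\perp$. Let $B_k$ be the traceless part of the compression of $M_k$ to this space, and let $G_k=P_\perp M_kU$, with columns $g_{ka}$. For every orthogonal $O$ of this space,
$$
(B_k,G_k)\overset d=(OB_kO^T,OG_k).
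\tag{A.3}
$$
The compression of $Y$ is $B=\sum_kB_k$ plus the scalar $-\operatorname{tr}(U^TYU)/n'=o_P(1)$.

The sums $\sum_k\overline{\operatorname{tr}}B_k^2$ and $\sum_kG_k^TG_k$ have means tending to $\sigma^2$ and $\sigma^2I_m$ by Lemma 1. Their variances are $O(\delta^2)$. In particular, Lemma 2 applies.

Fix a nonreal $z$. Put $R=(B-z)^{-1}$ and $G=\sum_kG_k$, and let $s$ be the Stieltjes transform of the semicircle law. We claim that
$$
G^TRG\to\sigma^2s(z)I_m\quad\text{in probability}.
\tag{A.4}
$$

In the term $g_{ka}^TRg_{kb}$, replace $R$ by $(B-B_k-z)^{-1}$. This changes $R$ by $O(\delta)$ in norm and makes it independent of $G_k$. By (A.3) and the variance bound for quadratic forms on a sphere,
$$
E\big|g_{ka}^TRg_{kb}-(\overline{\operatorname{tr}}R)\,g_{ka}^Tg_{kb}\big|
\le C(\delta+n^{-1/2})\,E\|G_k\|_F^2 .
$$
The sum of these terms therefore has the claimed limit.

For the remaining terms, take $O=-I$ in (A.3). We may multiply the $G_k$ by independent random signs without changing $B$ or the joint law. With $C_a=\sum_kg_{ka}g_{ka}^T$, averaging over the signs gives
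$$
E\Big|\sum_{k\ne l}g_{ka}^TRg_{lb}\Big|^2
\le2E\sum_{k\ne l}|g_{ka}^TRg_{lb}|^2
\le C\,E\big[\|C_a\|_F\|C_b\|_F\big].
$$
Independence and isotropy give
$$
E\|C_a\|_F^2\le\sum_kE|g_{ka}|^4+\frac1{n'}\Big(\sum_kE|g_{ka}|^2\Big)^2\to0 .
$$
This proves (A.4). Since $\|B\|\to2\sigma$ and $\|G\|=O_P(1)$, it extends to real $z$ outside $[-2\sigma,2\sigma]$.

The Schur complement formula and the identity $z+\sigma^2s=-1/s$ now yield
$$
u_a^T(Y-z)^{-1}u_a\to\frac1{\vartheta_a+1/s(z)} .
\tag{A.5}
$$
Let $\Lambda_a$ be the measure with this Stieltjes transform. If $\vartheta_a>\sigma$, its only atom is at $\vartheta_a+\sigma^2/\vartheta_a$ and has mass $1-\sigma^2/\vartheta_a^2$. Otherwise it has no atom.

For fixed $x>2\sigma$, with probability tending to one, the number of eigenvalues of $Y$ above $x$ is the number of positive eigenvalues of the Schur complement at $x$. That matrix converges to $\operatorname{diag}(\vartheta_a+1/s(x))$. As $x$ increases from $2\sigma$, the function $-1/s(x)$ increases from $\sigma$ to infinity. Each $\vartheta_a>\sigma$ thus gives exactly one outlier, and these outliers have distinct limits. The remaining leading eigenvalues tend to $2\sigma$.

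The overlaps are the atom masses in (A.5). When $\Lambda_a$ has no atom, all the overlaps with $u_a$ tend to zero. ∎

### Proof of Lemma 1

Append a further orthonormal column $u_{m+1}$ to $U$, with $\theta_{m+1}=0$. The matrices $EM_k$ and $EM_k^2$ commute with sign changes of $u_1,\dots,u_m$ and with rotations of their orthogonal complement. It therefore suffices to evaluate their quadratic forms at $u\in\{u_1,\dots,u_{m+1}\}$. By equivariance, the required scalar expectations do not depend on $U$, so we may average over Haar $U$.

Fix a region. Put $r=p_k$, $Z=X_kV_k^{-1/2}$ and $v_k=E_0(W_k)_{12}^2$, so that $\sum_kv_k=O(p)$. Let $L_U$ be the likelihood ratio against the null, given $V_k$, and set
$$
S_U=\tfrac12\operatorname{tr}\big[\Delta(ZZ^T-rI)\big].
$$
For an independent copy $U'$, put $t=\operatorname{tr}(\Delta\Delta')$. Gaussian integration gives
$$
E_0L_UL_{U'}=\det(I-\Delta\Delta')^{-r/2},\qquad
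E_0L_US_{U'}=E_0S_US_{U'}=rt/2 .
$$

Let $y=n\|U^TU'\|_F^2$. Then $Ee^{cy}\le C$ and $t\le Cy/p$; also $t\le1/2$ for large $n$. Define the remainders $R^{(1)}_U=L_U-1$ and $R^{(2)}_U=L_U-1-S_U$. Since $1-t\le\det(I-\Delta\Delta')\le e^{-t}$,
$$
0\le E_0R^{(j)}_UR^{(j)}_{U'}\le C(ry/p)^je^{Cry/p},\qquad j=1,2 .
$$
Here $r/p\le\ell/p\to0$.

Suppose $\Phi(X_k)$ and $\varphi(U)$ take values in a Euclidean space, with $|\langle\varphi(U),\varphi(U')\rangle|\le(y/n)^i$. Average over $U$ first and then apply the Cauchy–Schwarz inequality. This gives
$$
\big|E_0E_U[R^{(j)}_U\langle\Phi,\varphi(U)\rangle]\big|^2
\le C\,n^{-i}(p_k/p)^j\,E_0|\Phi|^2 .
\tag{A.6}
$$

*First assertion.* We have $E_0u^TW_ku=0$. The trace of $ZZ^T$ is rotation invariant and hence uncorrelated with $W_k$, so (A.1) gives
$$
E_0[S_U\,u^TW_ku]=E_0[(W_k)_{12}\omega_k]\,\big(u^T\Delta u-\overline{\operatorname{tr}}\Delta\big).
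$$
Summing and dividing by $\sqrt{np}$ produces the asserted limit. For the remainder, use (A.6) with $\Phi=M_k$, $\varphi=uu^T$, $i=1$ and $j=2$. Since $E_0\|M_k\|_F^2\le Cnv_k/p$, the total error is at most
$$
Cp^{-3/2}\sum_kp_k\sqrt{v_k}\le C\sqrt{\ell/p}\to0 .
$$

*Second assertion.* The null value of $\sum_kEu^TM_k^2u$ is $c_n\sum_kv_k/(n^2p)\to\sigma^2$. Take $\Phi=M_k^2$, $\varphi=uu^T$ and $i=j=1$. Since $|\Phi|\le\delta\|M_k\|_F$, the total error is at most
$$
\frac{C\delta}p\sum_k\sqrt{p_kv_k}\le C\delta .
$$

*Third assertion.* By (A.1), the null value of $\sum_kE(u_a^TM_ku_b)^2$ is $O(1/n)$. Take $\Phi=M_k\otimes M_k$, $\varphi=(u_au_b^T)^{\otimes2}$, $i=2$ and $j=1$. Since $|\Phi|^2\le n\delta^2\|M_k\|_F^2$, the total error is again at most $C\delta$. ∎

### Proof of Lemma 2

Condition on the spectra, rescale so that $\sigma=1$, and write $n$ for the dimension. Let $w$ be a fixed unit vector and $g$ a standard normal vector. For fixed $t$, Jensen's inequality applied to $|g|^2$ gives
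$$
Ee^{nt\,w^TB_kw/2}\le Ee^{t\,g^TB_kg/2}=\det(I-tB_k)^{-1/2}
\le\exp\Big\{\frac{t^2\|B_k\|_F^2}{4(1-|t|\,\|B_k\|)}\Big\}.
\tag{A.7}
$$
Consider any subsum whose total variance $\sum\overline{\operatorname{tr}}B_k^2$ tends to $\varsigma^2>0$. Chernoff's bound and a $1/4$-net of size $9^n$ show that its norm is at most $8\varsigma$ with probability tending to one.

Split the indices into a fixed number $J$ of groups, each with variance tending to $1/J$. The group sums are independent, orthogonally invariant and of norm at most $8/\sqrt J$ with high probability. Such matrices are asymptotically free (Collins and Śniady, 2006). Along subsequences, their sum thus has a limit law with mean zero, variance one, and $j$th free cumulant $O(J^{1-j/2})$ for $j\ge3$. Letting $J\to\infty$ proves the semicircle law.

For the edge, we use the spherical integral $\mathcal Z=\int e^{nw^TBw/2}dw$, in the manner of Guionnet and Maïda (2005). By (A.7) and Markov's inequality,
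$$
\tfrac2n\log\mathcal Z\le\tfrac12+o_P(1).
$$

Choose $z>\lambda_{\max}(B)$ with $\overline{\operatorname{tr}}(z-B)^{-1}=1$; then $z\le\|B\|+1$. Let $g\sim N(0,n^{-1}(z-B)^{-1})$. The variable $|g|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights summing to one. It lies within $\epsilon$ of one with probability at least $c_\epsilon>0$. Indeed, constrain each of the boundedly many variables with large weights, and apply Chebyshev's inequality to the rest.

Writing this probability in polar coordinates and letting $\epsilon\downarrow0$ gives
$$
\tfrac2n\log\mathcal Z\ge z-1-\overline{\operatorname{tr}}\log(z-B)-o_P(1).
$$
On the event $z\ge2+\epsilon'$, the semicircle law $\mu_{\rm sc}$ bounds the right side below by
$$
z-1-\int\log(z-x)\,d\mu_{\rm sc}(x)-o_P(1).
$$
Here we used $\log(z-x)\le\log\max(z-x,\epsilon')$. The deterministic function equals $1/2$ at $z=2$ and is strictly increasing for $z>2$. Hence $\lambda_{\max}(B)\le2+o_P(1)$. The same argument applies to $-B$. ∎

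### Proof of Theorem 2

We use the following lemma, in which $\|\cdot\|_2$ is the null $L^2$ norm and $\omega=x_1^TV^{-1}x_2$.

**Lemma 3.** *Let $\mathcal V$ be a class of dimension $r\le\ell$.*

*(i) The infimum in (4.1) is attained. It equals the supremum of the Bayes risks over finitely supported priors.*

*(ii) For every estimator $T$ there is a kernel $W$ such that $\|W\|\le C\sqrt{n\ell}$ and, for every $V$,*
$$
\|W_{12}-\omega\|_2\le\|T-\omega\|_2+C\sqrt r\,e^{-cn}.
$$

**Attainment.** We may assume $\kappa>0$. Apply part (ii) to a minimax estimator in each region. Take any sequence of admissible matrices $V$ and any subsequence along which the limits $\alpha,\sigma^2$ exist. The quantities defining them are bounded, because the risk in region $k$ is at most $(1+o(1))p_k$. Expanding the squared errors gives $2\alpha-\sigma^2\ge\kappa$. Therefore $\alpha>0$ and
$$
\alpha^2/\sigma^2\ge2\alpha-\sigma^2\ge\kappa .
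$$
Theorem 1 gives at least the accuracy in (4.2). Since the sequence was arbitrary, this holds uniformly over the classes.

**Impossibility.** Draw the $V_k$ independently from finitely supported priors whose Bayes risks are within $p_k/n$ of the minimax risks. It suffices to bound the Bayes accuracy.

Let $W_k^*=E_0[A_k\mid X_k]$. The Bayes risk in region $k$ is $p_k-E_0(W_k^*)_{12}^2$, so
$$
\frac1p\sum_kE_0(W_k^*)_{12}^2\to\kappa .
\tag{A.8}
$$
Apply Lemma 3(ii) to $(W_k^*)_{12}$, and form $Y$ from the resulting kernels $W_k$. By the orthogonality property of conditional expectation,
$$
E_0(W_k-W_k^*)_{12}^2\le Cp_ke^{-cn}.
$$
Thus $\alpha=\sigma^2=\kappa$ under the prior.

*Step 1: integration by parts in the posterior.* Fix $a$, and write $u=u_a$, $\theta=\theta_a$ and $\tau=\tau_a$. Given $X$ and the other columns of $U$, the vector $u$ has a smooth positive density on a sphere whose tangent projection is $P_\perp$. Since
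$$
(I+\Delta)^{-1}=I-\sum_b\frac{\theta_b}{1+\theta_b}u_bu_b^T,
$$
the gradient of its log density is
$$
\frac\theta{1+\theta}P_\perp E[XV^{-1}X^T\mid X,U]\,u=n\tilde\tau\,\zeta ,
$$
where
$$
\zeta=\frac1{\sqrt{np}}\sum_kP_\perp W_k^*(X_k^0)\,u,\qquad
\tilde\tau=\frac{\theta\sqrt{p/n}}{\sqrt{1+\theta}}\to\tau .
$$
The data $X^0$ are independent of $U$. Given $U$, the summands of $\zeta$ are independent and centered. Hence (A.8) gives $E|\zeta|^2\to\kappa$.

Let $T=T(X)$ be any bounded matrix-valued statistic. The tangent field $u\mapsto P_\perp Tu$ has divergence $\operatorname{tr}(P_\perp T)-n'u^TTu$. Integration by parts gives
$$
\tilde\tau\,E[\zeta^TTu]=\frac1nE\big[n'u^TTu-\operatorname{tr}(P_\perp T)\big].
\tag{A.9}
$$
If $\kappa=0$, taking $T=\hat u\hat u^T$ shows that $E(\hat u^Tu)^2\to0$. Assume from now on that $\kappa>0$.

*Step 2: the gradient is approximately linear in $u$.* Take $T=Y$ in (A.9). By Lemma 1 the right side tends to $\kappa\tau$, so $E[\zeta^TYu]\to\kappa$. Also
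$$
E|P_\perp Yu|^2=\sum_kE|g_{ka}|^2\to\kappa .
$$
Consequently,
$$
E|\zeta-P_\perp Yu|^2\to\kappa-2\kappa+\kappa=0 .
$$
Together with (A.2), this gives $\zeta=(Y-\kappa\tau I)u+o(1)$ in $L^2$.

Define $\Pi=(1+\kappa\tau^2)I-\tau Y$, a matrix of the Bethe Hessian type (Saade, Krzakala and Zdeborová, 2014). Substitution in (A.9) gives
$$
E[u^T\Pi Tu]=E\,\overline{\operatorname{tr}}\,T+o(1),
\tag{A.10}
$$
uniformly over statistics $T$ with $\|T\|\le C$.

*Step 3: bounding the accuracy.* Let $\chi:\mathbb R\to[0,1]$ be continuous, supported in $[-\epsilon,\epsilon]$, and equal to one near zero. Put $h(x)=(1-\chi(x))/x$, with $h(0)=0$.

For an arbitrary estimator $\hat u$, use $T=h(\Pi)\hat u\hat u^T$ in (A.10). Its normalized trace is $O(1/n)$. We obtain
$$
E(\hat u^Tu)^2=E\big[(u^T\chi(\Pi)\hat u)(\hat u^Tu)\big]+o(1).
$$
The Cauchy–Schwarz inequality and (A.5) imply
$$
\limsup_nE(\hat u^Tu)^2\le\lim_nE|\chi(\Pi)u|^2
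=\int\chi(1+\kappa\tau^2-\tau x)^2\,d\Lambda_a(x).
$$
As $\epsilon\downarrow0$, the right side tends to
$$
\Lambda_a(\{\kappa\tau+1/\tau\})=\Big(1-\frac1{\kappa\tau^2}\Big)_+ .
$$
This proves (4.2). ∎

### Proof of Lemma 3

(i) This is the usual minimax argument. Let $\mathcal R$ be the supremum of the Bayes risks, and choose a countable dense subset of $\mathcal V$. By convexity and separation of finite-dimensional risk sets, some $T_j$ has risk at most $\mathcal R+1/j$ at the first $j$ points.

The $T_j$ are bounded in $L^2$ at the first point. By weak compactness and Mazur's lemma, convex combinations of their tails converge almost everywhere, along a subsequence, to an estimator $T$. Fatou's lemma bounds its risk by $\mathcal R$ on the dense subset. The Gaussian density and $\omega$ are continuous in $V$, so a second application extends the bound to $\mathcal V$.

(ii) For each $X$, project $O\mapsto T(OX)$ in Haar $L^2$ onto the functions $O\mapsto(OBO^T)_{12}$, with $B$ symmetric and traceless. Call the resulting matrix $\tilde W(X)$, and set it to zero if the function is not square integrable. Then $\tilde W$ is a kernel. With $A=(XV^{-1}X^T)^\circ$, the target $\omega(OX)=(OAO^T)_{12}$ lies in the subspace. The projection therefore does not increase the risk.

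Let $W$ be the Frobenius projection of $\tilde W$ onto the convex set of traceless symmetric matrices of norm at most $C_0\sqrt{n\ell}$. It is again a kernel, and
$$
\|W-A\|_F\le\|\tilde W-A\|_F+\|A\|_F\,\mathbf 1\{\|A\|>C_0\sqrt{n\ell}\}.
$$
For large $C_0$, the Gaussian singular value bound gives the last event probability at most $2e^{-n}$. Moreover, $E_0\|A\|_F^4\le C(c_nr)^2$. The claim follows from the Cauchy–Schwarz inequality and (A.1). ∎

### Proof of Theorem 3

Write $X^{(j)}=X^{\mathrm{pa}(j)}\phi_j+\varsigma_jZ_j$, with independent $Z_j\sim N_n(0,I)$. Then
$$
A=\sum_jA^{(j)},\qquad A^{(j)}=(Z_jZ_j^T)^\circ,\qquad E_0\|A^{(j)}\|_F^2=c_n .
$$
Given the earlier columns, the variables $\hat z_j=Q_jZ_j/|Q_jZ_j|$, $|Q_jZ_j|$ and $(I-Q_j)Z_j$ are independent. Hence
$$
E_0[A^{(j)}\mid\text{earlier columns},\hat z_j]=\nu_j\hat z_j\hat z_j^T-Q_j=:W^{(j)},
$$
and $\|W^{(j)}\|_F^2=\nu_j(\nu_j-1)$. The errors $A^{(j)}-W^{(j)}$ are martingale differences. By (A.1), the risk of $W_{12}$ at every $V$ is
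$$
\sum_j\big\{1-\nu_j(\nu_j-1)/c_n\big\}.
\tag{A.11}
$$

For the lower bound, take all parameters independent, with $\log\varsigma_j$ uniform on $[-M,M]$ and $\phi_j\sim N(0,t_j^2I)$. The likelihood factorizes over $j$, and so does the posterior. Thus the $A^{(j)}$ are conditionally independent given $X$, and the posterior of $A^{(j)}$ uses only columns up to $j$. The Frobenius Bayes risk is the sum of their individual Bayes risks.

Given the earlier columns, observing $X^{(j)}$ is equivalent to observing
$$
\hat z_j,\qquad \log\varsigma_j+\log|Q_jZ_j|,\qquad
X^{\mathrm{pa}(j)}\phi_j+\varsigma_j(I-Q_j)Z_j .
$$
The first two components are absent if $\nu_j=0$. Choose $M$ large, and then $t_1,t_2,\dots$ successively large. We can replace the third component by $X^{\mathrm{pa}(j)}\phi_j$, and then the second by $\log\varsigma_j$. Each replacement changes their joint law with $Z_j$ and the earlier columns by arbitrarily little in total variation. After the replacements, only $\hat z_j$ is informative about $Z_j$.

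The law of $A^{(j)}$ is fixed and square integrable. Truncating it shows that its Bayes risk is uniformly continuous under such changes in total variation. That risk therefore approaches $c_n-\nu_j(\nu_j-1)$. By (A.1), the Bayes risk for $\omega$ approaches (A.11). ∎

### Proof of Theorem 4

Divide the features into regions of length $D$, with a shorter last region if necessary. Every block diagonal matrix whose blocks have $b$-banded inverses belongs to $\mathcal M(b,D)$. All but $o(p)$ features then have $b$ parents. Theorems 2 and 3 give the upper bound on the minimax accuracy.

For attainment, let $V\in\mathcal M(b,D)$. By the Markov property, the conditional expectation of a future linear statistic given the past depends only on the last $b$ features. Iterating conditional expectations shows that the canonical correlation across a gap of $j(D+b)$ features is at most $2^{-j}$.

Put $g=\lceil3\log_2p\rceil(D+b)=o(p)$. Keep regions of length $\lceil\sqrt{gp}\rceil$, separated by gaps of length $g$. This keeps $p(1-o(1))$ features, and each retained region is Markov of order $b$.

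Let $V'$ be the retained covariance and $V''$ its block diagonal part. Every entry of $V''^{-1/2}V'V''^{-1/2}-I$ has magnitude at most $p^{-3}$. Given the scores, the Kullback–Leibler divergence between the two data laws is therefore $O(np^{-4})=o(1)$. We may replace $V'$ by $V''$, uniformly over the class, and apply Theorems 2 and 3. ∎

### Proof of Theorem 5

Put the Haar prior on the rotation. Let $Z$ be an $n\times r$ standard Gaussian matrix, let $V_0$ be the diagonal matrix of eigenvalues, and set
$$
G=ZV_0Z^T/n,\qquad S=ZZ^T/n,\qquad M=E[S\mid G].
$$
Given $Z$, the law of the data depends only on $G$. The Bayes rule is therefore $nM_{12}$. It has constant risk and is minimax. By (A.1),
$$
N_n(\mathcal V)/n=E\,\overline{\operatorname{tr}}M^2-\gamma^2+o(1).
\tag{A.12}
$$

*Step 1: two trace formulas.* Let $\partial_{il}$ denote differentiation in the direction $e_ie_l^TZ$. Gaussian integration by parts gives, for the matrix functions $\Phi$ used below,
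$$
E\,\overline{\operatorname{tr}}(S\Phi)=\frac rnE\,\overline{\operatorname{tr}}\Phi+\frac1{n^2}E\sum_{i,l}\partial_{il}\Phi_{il}.
$$
Here $\partial_{il}G=e_ie_l^TG+Ge_le_i^T$, and similarly for $S$. A term $B_1e_ie_l^TB_2$ in the derivative contributes $\overline{\operatorname{tr}}B_1\,\overline{\operatorname{tr}}B_2$. A transposed term contributes $O(1/n)$. Products of normalized traces factorize in the limit, by the Gaussian Poincaré inequality.

Let $R=(G-z)^{-1}$ and $R'=(G-z')^{-1}$. Taking $\Phi=R$ and then $\Phi=RSR'$, and using $GR=I+zR$, gives
$$
E\,\overline{\operatorname{tr}}(SR)\to h(z):=v(z)\{\gamma-1-zv(z)\},
\tag{A.13}
$$
$$
E\,\overline{\operatorname{tr}}(SRSR')\to\frac{h(z)-h(z')}{z-z'}\{\gamma-1-zv(z)-z'v(z')\}.
\tag{A.14}
$$

*Step 2: the limit of $E\,\overline{\operatorname{tr}}M^2$.* On $\mathcal B$, put $w(x)=\gamma-1-2x\operatorname{Re}v(x)$, so that $\operatorname{Im}h=w\operatorname{Im}v$. For $g\in C_c(\mathcal B)$, (A.13) gives $E\,\overline{\operatorname{tr}}(Mg(G))\to\int gw\,dF$. Expanding $E\|M-g(G)\|_F^2\ge0$ and optimizing over $g$ yields
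$$
\liminf_nE\,\overline{\operatorname{tr}}M^2\ge\int_{\mathcal B}w^2\,dF .
$$

For the reverse inequality, write $S$ in an eigenbasis of $G$, whose eigenvalues we denote by $t_i$. By (A.14), the measures $n^{-1}E\sum_{i,j}S_{ij}^2\delta_{(t_i,t_j)}$ converge to a measure $\Omega$. Equivariance makes $M$ scalar on each eigenspace of $G$. Since $E\|M\|_F^2=E\langle M,S\rangle$,
$$
\limsup_nE\,\overline{\operatorname{tr}}M^2
\le\limsup_n\frac1nE\sum_{t_i=t_j}S_{ij}^2\le\Omega\{(s,t):s=t\}.
$$

The marginals of $\Omega$ are at most $CF$, because $\|S\|$ is bounded outside an exponentially unlikely event. They have no atom at zero. For $\gamma\ge1$, this follows from $F(\{0\})=0$. For $\gamma<1$, $S$ vanishes on $\ker G$ and the other eigenvalues of $G$ stay away from zero. Thus $\Omega$ is concentrated on $\mathcal B^2$.

For $g\in C_c(\mathcal B)$, the function
$$
\frac\eta\pi\int\frac{g(x)\,dx}{(s-x-i\eta)(t-x+i\eta)}
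$$
is bounded by $\|g\|_\infty$ and tends to $g(s)\mathbf 1\{s=t\}$ as $\eta\downarrow0$. Integrate it against $\Omega$ and use (A.14) with $z'=\bar z$. This gives $\int_{s=t}g\,d\Omega=\int gw^2\,dF$. Hence
$$
E\,\overline{\operatorname{tr}}M^2\to\int_{\mathcal B}w^2\,dF .
\tag{A.15}
$$

*Step 3: identification with the shrinkage factor.* The imaginary part of (5.2) gives $\gamma\int|\lambda v/(1+\lambda v)|^2dH\le1$. By the Cauchy–Schwarz inequality, $|1+zv(z)|\le\sqrt\gamma$. Thus $y(z)=zv(z)$ is bounded, with $y(\infty)=-1$ and $y_0:=y(0-)=-(1-\gamma)_+$. Cauchy's formula for $y^j$, evaluated as $z\uparrow0$, gives
$$
\frac1\pi\int_0^\infty\frac{\operatorname{Im}\{y(x)^j\}}x\,dx=y_0^j-(-1)^j .
$$
Write $y=y_1+iy_2$ on $\mathcal B$, where $dF=y_2\,dx/(\pi x)$. The cases $j=1,2,3$ read
$$
\int_{\mathcal B}dF=y_0+1,\qquad
\int_{\mathcal B}2y_1\,dF=y_0^2-1,\qquad
\int_{\mathcal B}(3y_1^2-y_2^2)\,dF=y_0^3+1 .
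$$
Since $w=\gamma-1-2y_1$ and $y_0\in\{0,\gamma-1\}$,
$$
\int_{\mathcal B}(w^2-|y|^2)\,dF=\gamma^2+y_0(y_0-\gamma+1)^2=\gamma^2 .
$$
Finally, $|y|=1/\rho$. Combining this with (A.12) and (A.15) proves the theorem. ∎
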